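# Characterization of the Forecast Horizon in High-Dimensional Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian universality breaks down, the known formulas for the test error of high-dimensional empirical risk minimization (ERM) take the whole data distribution as input. We ask whether the error of a model trained on $n$ samples can still be forecast from a pilot of $m\ll n$ samples, and we determine how large $n/m$ can be. For ridge-regularized ERM with a convex Lipschitz loss, on data with bounded spectrum and one-dimensional tails $e^{-W}$, there are only two answers. If $\int_1^\infty W(s)s^{-2}ds=\infty$, consistent forecasting is possible when $m=n^{1-o(1)}$. Otherwise, it is possible when $n/m$ grows more slowly than every iterated logarithm of $n$. Each condition is also necessary for the logistic loss, the hinge loss and every other calibrated margin loss in this class. The positive results extend to any fixed number of steps of non-convex gradient training, and the second holds for every deterministic dataset with bounded spectrum. Quadratic losses are the only margin losses that escape the collapse to iterated logarithms.

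## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^p\times\mathcal Y$ be independent samples from a law $P$. Ridge-regularized ERM returns
$$
\hat\theta=\arg\min_{\theta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\mathcal L_{y_i}(x_i^\top\theta)+\frac\lambda2\|\theta\|^2\Big\}.\tag{1}
$$
Its performance on a fresh sample $(x,y)$ is measured by
$$
R_n(P)=\mathbb E\big[f_y(x^\top\hat\theta)\big]
$$
for a test function $f$. When $p$ is comparable to $n$, the estimator overfits, and $R_n(P)$ differs from its large-sample limit.

Exact asymptotic theory computes $R_n(P)$ for Gaussian data (El Karoui et al., 2013; Thrampoulidis et al., 2018). Universality theorems transfer the answer to certain other laws with the same first two moments (Montanari & Saeed, 2022). This transfer can fail (Mai & Liao, 2025; Wen et al., 2025). Yaakoubi et al. (2026) describe what replaces it: the test score behaves like $x^\top\mu_*+\alpha_*z$, where $z$ is Gaussian but $x^\top\mu_*$ need not be. Their derivation rests on a conjectured min–max theorem. Zhang et al. (2026) prove a formula of this type under a Poincaré inequality.

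These formulas require knowledge of $P$, since $\mu_*$ solves a $p$-dimensional population problem. Someone deciding whether to collect $n$ samples has only a much smaller pilot, which in general does not suffice to estimate $\mu_*$. Is performance still predictable in that situation?

The score formula suggests both a method and an obstacle. Only the law of $x^\top\mu_*$ is needed, and one might recover it by deconvolving noisy scores computed on the pilot. However, $\mu_*$ is itself defined through a nonlinear function of the scores, so the deconvolutions are nested. We show that the nesting has polynomial cost when the tails of the data are light enough for moments to determine distributions. Otherwise each level costs one more exponential, and no forecaster can avoid this.

### 1.1 Main Contributions

1. **(Theorem 3.1)** We characterize the *forecast horizon*, meaning the ratios $n/m$ for which $R_n(P)$ can be estimated consistently from $m$ samples. As the tail condition varies, the horizon takes only two values.
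2. **(Theorem 4.1)** For every fixed dataset with bounded spectrum and arbitrary labels, the held-out error of ERM can be estimated from a vanishing fraction of the samples. The same holds for a fixed number of steps of non-convex gradient training.
3. **(Theorem 5.1)** Under light tails, including the concentration assumption of Yaakoubi et al. (2026), accuracy $\varepsilon$ requires only $n^{1-c(\varepsilon)}$ samples. The forecaster uses a bounded number of matrix–vector products.
4. **(Theorem 6.1 and Corollary 6.2)** Neither horizon can be exceeded for any non-quadratic margin loss. Quadratic losses keep the longer horizon under much heavier tails.

### 1.2 Related Work on Performance Prediction

Three tasks should be distinguished.

1. *Evaluation* computes $R_n(P)$ when $P$ is known. This is the subject of the works cited above.
2. *Learnability estimation* uses a small sample to estimate the risk of the best linear predictor. Dicker (2014) and Kong & Valiant (2018) do this with $o(p)$ samples for the squared loss. The latter also treat Gaussian covariates with logistic-model labels, prove matching lower bounds for regression, and ask about general losses. Theirs is the closest earlier work.
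3. *Forecasting* uses a small sample to estimate $R_n(P)$, including the effect of overfitting at size $n$. It is usually done by fitting parametric curves (Viering & Loog, 2023). Wang & Xu (2027) use second moments of a pilot for learners that are linear in the labels, and assess an extension to nonlinear learners empirically.

| Work | Target | Loss | Data | Input |
|---|---|---|---|---|
| Yaakoubi et al.; Zhang et al. | error at size $n$ | smooth convex | concentrated | the law $P$ |
| Kong & Valiant | best linear risk | squared; 0–1 | linear or Gaussian logistic models | $p^{1-c(\varepsilon)}$ samples |
| Theorem 5.1 | error at size $n$ | convex Lipschitz | light tails, any labels | $n^{1-c(\varepsilon)}$ samples |
| Theorem 4.1 | error at size $n$ | convex Lipschitz | bounded spectrum only | $o(n)$ samples |

Several ingredients of our proofs come from earlier work. Inverting random subsampling is the idea of Good & Toulmin (1956), whose horizon for unseen species was found by Orlitsky et al. (2016). Taylor expansion with independent copies of an estimator is used by Koltchinskii & Li (2023). The limit in Lemma B.4 is the abstract Mittag-Leffler argument (Esterle, 1984). Tree expansions of iterative algorithms appear in Bayati et al. (2015). The lower bound uses moment matching along hidden directions (Diakonikolas et al., 2017) and a conditioned second moment (Perry et al., 2018).

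### 1.3 Notations and Organization of the Paper

We write $\|\cdot\|$ for Euclidean and operator norms, $\odot$ for the entrywise product, and $\varphi$ for the standard normal density. The $k$-fold iterates of $\log$ and $\exp$ are $\log_k$ and $\exp_k$. All functions of labels are measurable.

Section 2 gives the setting and Section 3 the main theorem. Sections 4 and 5 present the two forecasters, and Section 6 the lower bounds. Proofs are in the appendices.

## 2 Preliminaries and Problem Setup

The constants $\lambda,\Lambda>0$ are fixed throughout.

**Assumption 1 (Loss and test function).** Each $\mathcal L_y$ is convex and $1$-Lipschitz. Each $f_y$ is $1$-Lipschitz, with $|f_y(0)|\le1$.

We speak of a *margin loss* when $\mathcal Y=\{\pm1\}$ and $\mathcal L_y(u)=f_y(u)=\ell(yu)$, where $\ell\ge0$ is convex, grows at most quadratically, and is differentiable at $0$ with $\ell'(0)<0$. The last condition is the usual classification calibration. The logistic and hinge losses are margin losses satisfying Assumption 1.

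A *tail profile* is a continuous nondecreasing function $W$ on $[0,\infty)$ such that $W(0)=0$, the map $t\mapsto W(e^t)$ is convex, and $W(s)=O(s^2)$ at infinity. We set
$$
\mathcal I(W)=\int_1^\infty\frac{W(s)}{s^2}\,ds .
$$

**Assumption 2 (Spectrum and tails).** The law $P$ belongs to the class $\mathcal P_n$ of laws, in any dimension $p$, such that
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^nx_ix_i^\top\Big\|\le\Lambda,\qquad \sup_{\|u\|=1}\mathbb E\exp W\big(|u^\top x|/\Lambda\big)\le2 .
$$

The choice $W=0$ imposes no tail condition. The concentration assumption of Yaakoubi et al. (2026) implies Assumption 2 with $W(s)=s^2$ and some $\Lambda$, by a net argument. Nothing is assumed about the dependence of $y$ on $x$.

The minimax forecast error is
$$
\mathcal E(m,n)=\inf_{\hat R}\sup_{P\in\mathcal P_n}\mathbb E\,|\hat R-R_n(P)|,
$$
where $\hat R$ ranges over possibly randomized functions of $m$ independent samples from $P$.

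Our forecasters apply to a class of algorithms modeled on the general first-order methods of Celentano et al. (2020). A *dataset* consists of samples indexed by $I=\{1,\dots,2n\}$. The first $n$ are for training and the rest are held out. This role is recorded in the label. Put $K=(x_i^\top x_j/n)_{i,j\in I}$. A *recursion* computes vectors in $\mathbb R^I$ by
$$
a_i^s=g^s_{y_i}(u_i^1,\dots,u_i^s),\qquad u^{s+1}=Ka^s\qquad(s\ge0),
\qquad\text{and outputs}\quad \Phi=\frac1{|I|}\sum_{i\in I}a_i^T .
$$
The depth $T$ and the functions $g^s_y$ do not depend on $n$. These functions are smooth, and each of their derivatives, including that of order zero, is bounded uniformly in $y$.

For example, let $\Theta\in\mathbb R^{p\times k}$ with $k$ fixed. A fixed number of gradient steps on $\frac1n\sum_{i\le n}\mathcal L_{y_i}(\Theta^\top x_i)$, followed by a held-out evaluation, is a recursion once the initial scores are appended to the labels. Here $\mathcal L_y$ needs bounded derivatives but may be non-convex. This covers training the first layer of a smooth network of fixed width.

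**Lemma 2.1.** *Let $\bar R=\frac1n\sum_{i>n}f_{y_i}(x_i^\top\hat\theta)$. Under Assumption 1, for all $L,\varepsilon>0$ there is a recursion such that $|\Phi-\bar R|\le\varepsilon$ on every dataset with $\|K\|\le L$.*

## 3 A Dichotomy for the Forecast Horizon

**Theorem 3.1 (Forecast horizon).** *Under Assumptions 1 and 2, let $m=m_n\le n$.*

1. *If $\mathcal I(W)=\infty$, then $\mathcal E(m,n)\to0$ whenever*
$$
\log(n/m)=o(\log n).
$$
2. *If $\mathcal I(W)<\infty$, then $\mathcal E(m,n)\to0$ whenever*
$$
n/m=O(\log_kn)\quad\text{for every }k .
$$

*For every margin loss satisfying Assumption 1, the condition in each case is also necessary. Both sufficiency statements remain true with $R_n(P)$ replaced by $\mathbb E\Phi$, for any recursion.*

In particular, a pilot of size $o(n)$ always suffices, and the learning curve can be extrapolated by any constant factor. Since $f$ is arbitrary, this applies to all Lipschitz statistics of the test score.

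For $W(s)=s^\alpha$, the transition occurs at $\alpha=1$. With exponential tails, $n/\log^{100}n$ samples give a consistent forecast of logistic regression. With tails $\exp(-s^{0.99})$, even $n/\log\log\log n$ samples do not. No tail condition gives an intermediate horizon.

## 4 Forecasting without a Data Model

An estimator *reads a $\delta$-fraction* of a dataset if it uses only auxiliary randomness and the samples in a random set $S\subset I$. The set $S$ is chosen independently of the data and contains each index independently with probability at most $\delta$.

**Theorem 4.1 (Forecast for arbitrary datasets).** *For every recursion and all $L,\varepsilon>0$, there is $h$ with the following property. For all $n$ and $\delta\in(0,1)$, some estimator $\hat\Phi$ reading a $\delta$-fraction satisfies*
$$
\mathbb E|\hat\Phi-\Phi|\le\varepsilon+\frac{\exp_h(1/\delta)}{\sqrt n}
$$
*on every deterministic dataset with $\|K\|\le L$.*

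By Lemma 2.1, the same bound holds for the held-out error of ERM.

The main step is to estimate $g(u_i)$ with little bias when $u_i$ may be arbitrarily large. One subsample locates $u_i$ up to sub-Gaussian noise. Further subsamples evaluate the Taylor series of $g$ at that location. This requires all the estimates of $u_i$ to have exactly the same mean, since high powers amplify even a rare discrepancy. We therefore perturb each layer of the recursion so that it has exactly unbiased, stable estimators at all sampling rates simultaneously.

The resulting estimator is defined through a limit, and we make no claim about its running time. Theorem 6.1 shows that the tower of exponentials is unavoidable.

## 5 Polynomial Horizon under Light Tails

Given a finite tree $(V,E)$ and bounded functions $c_v$ of the label, define the *tree sum*
$$
H=\frac1{|I|}\sum_{\iota:V\to I}\ \prod_{v\in V}c_v(y_{\iota(v)})\prod_{\{v,w\}\in E}K_{\iota(v)\iota(w)} .\tag{2}
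$$

**Theorem 5.1 (Forecast by tree sums).** *Suppose $\mathcal I(W)=\infty$. For every recursion and all $L,\varepsilon>0$, there are $C,h$ with the following property. For all $n$ and $\delta\in(0,1)$, some estimator $\hat\Phi$ reading a $\delta$-fraction satisfies*
$$
\mathbb E\big[\mathbf 1_{\{\|K\|\le L\}}|\hat\Phi-\Phi|\big]\le\varepsilon+\frac{C\delta^{-h}}{\sqrt n}
$$
*whenever the samples are drawn independently from a law in $\mathcal P_n$. The estimator is a sum of boundedly many subsampled tree sums.*

Each tree sum is computed by $|V|-1$ products with the Gram matrix of the pilot. The trees and their weights do not depend on $P$, $n$ or $p$. The theorem assumes no concentration of quadratic forms and does not use an asymptotic formula for $R_n(P)$.

## 6 Horizon Breakdown for Non-Quadratic Losses

In this section the loss need not be Lipschitz.

**Theorem 6.1 (Limits of forecasting).** *Let $\ell$ be a margin loss that is not a quadratic polynomial.*

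1. *For every tail profile and every $c\in(0,1)$, $\ \liminf_n\mathcal E(\lfloor n^{1-c}\rfloor,n)>0$.*
2. *If $\mathcal I(W)<\infty$, then for every $k\ge1$, $\ \liminf_n\mathcal E(\lfloor n/\log_kn\rfloor,n)>0$.*

*Both bounds are attained by laws with $p\asymp n$.*

The hard laws contain a chain of hidden directions $v_0,\dots,v_T$. In the second case, no polynomial detects the dependence between the projections on consecutive directions, but $\ell'$ does. ERM with $n$ samples therefore follows the chain to its end. In the pilot, information $\eta$ per coordinate about one direction yields at most $\exp(-\eta^{-1/40})$ about the next.

The construction also shows that performance universality fails for every non-quadratic margin loss. It produces two laws with the same moments of all orders whose test losses stay apart (Remark D.4).

**Corollary 6.2 (Quadratic losses are the only exception).** *Suppose $\mathcal I(W)<\infty$ and $W(s)/\log s\to\infty$. For a margin loss, the following are equivalent:*

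1. *$\ell$ is a quadratic polynomial;*
2. *$\mathcal E(m,n)\to0$ whenever $m=n^{1-o(1)}$;*
3. *$\mathcal E(\lfloor n/\log_kn\rfloor,n)\to0$ for some $k$.*

Our results concern a ridge penalty and data with bounded spectrum. We have not determined the optimal dependence of $h$ on $\varepsilon$ in Theorems 4.1 and 5.1.

## References

- Bayati, M., Lelarge, M., and Montanari, A. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Dicker, L. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
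- El Karoui, N., Bean, D., Bickel, P., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- Esterle, J. Mittag-Leffler methods in the theory of Banach algebras and a new approach to Michael's problem. *Contemp. Math.* 32, 1984.
- Good, I. and Toulmin, G. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- Koltchinskii, V. and Li, M. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
- Koosis, P. *The Logarithmic Integral I*. Cambridge, 1988.
- Mai, X. and Liao, Z. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.
- Montanari, A. and Saeed, B. Universality of empirical risk minimization. *COLT*, 2022.
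- Orlitsky, A., Suresh, A., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Perry, A., Wein, A., Bandeira, A., and Moitra, A. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.
- Thrampoulidis, C., Abbasi, E., and Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.
- Viering, T. and Loog, M. The shape of learning curves: a review. *IEEE TPAMI*, 2023.
- Wang, Z. and Xu, X. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236, 2027.
- Wen, G., Hu, H., Lu, Y., Fan, Z., and Misiakiewicz, T. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325, 2025.
- Yaakoubi, M. C., Louart, C., Tiomoko, M., and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
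- Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

## A Proofs of Sections 2 and 3 results

**Proof of Lemma 2.1.** Optimality in (1) gives $\lambda\hat\theta=\frac1n\sum_{i\le n}w_ix_i$ with $|w_i|\le1$, so $\|\hat\theta\|\le\sqrt L/\lambda$. Moving $\hat\theta$ by a distance $r$ changes $\bar R$ by at most $\sqrt L\,r$. We make three approximations.

First, convolve $\mathcal L_y$ with $\mathcal N(0,\tau^2)$. The resulting convex function $\tilde{\mathcal L}_y$ satisfies $0\le\tilde{\mathcal L}_y-\mathcal L_y\le\tau$. By strong convexity, the minimizer moves by at most $\sqrt{\tau/\lambda}$.

Second, run gradient descent from $0$ on the smoothed objective, with step $\eta=1/(\lambda+L/\tau)$. It converges geometrically, at a rate depending only on $\lambda,L,\tau$. Its iterates are $\theta^{s+1}=\frac1n\sum_ia_i^sx_i$, where
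$$
a_i^s=(1-\eta\lambda)a_i^{s-1}-\eta\,\mathbf 1_{\{i\le n\}}\tilde{\mathcal L}'_{y_i}(u_i^s),\qquad u_i^s=x_i^\top\theta^s,\qquad a^{-1}=u^0=0 .
$$
These are steps of a recursion.

Third, clip the argument of $f_y$ to $[-b,b]$ and convolve with $\mathcal N(0,\tau^2)$, obtaining $\tilde f_y$. This changes the held-out average by at most $L\|\theta^T\|^2/b+\tau$. Take $a^T_i=2\cdot\mathbf 1_{\{i>n\}}\tilde f_{y_i}(u_i^T)$, with $\tau$ small and then $T,b$ large. ∎

**Proof of Theorem 3.1.** A Lipschitz margin loss is not a polynomial, and $\mathcal E(m,n)$ is nonincreasing in $m$. Necessity therefore follows from Theorem 6.1, applied along a subsequence on which the condition fails.

For sufficiency, draw a dataset from $P\in\mathcal P_n$. Since $\|\mathbb Exx^\top\|\le\Lambda$ and $\mathbb E\|\hat\theta\|^2\le\Lambda/\lambda^2$, we have $\mathbb E\bar R^2\le C_0^2$ with $C_0=1+\Lambda/\lambda$. Also $\mathbb E\bar R=R_n(P)$ and $\mathbb P(\|K\|>L)\le2\Lambda/L$. Given $\varepsilon>0$, put
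$$
b=C_0^2/\varepsilon,\qquad L=4b\Lambda/\varepsilon,\qquad \delta=\min\{m/(4n),\ \varepsilon^2/C_0^2\}.
$$
Apply Theorem 5.1 in case 1, or Theorem 4.1 in case 2, to the recursion of Lemma 2.1. The hypothesis on $m$ makes the second error term vanish. Let $\hat R$ be $\hat\Phi$ clipped to $[-b,b]$. Then
$$
\mathbb E|\hat R-\bar R|\le\mathbb E\big[\mathbf 1_{\{\|K\|\le L\}}|\hat\Phi-\bar R|\big]+2b\,\mathbb P(\|K\|>L)+C_0^2/b\le4\varepsilon+o(1).
$$

Let $\mathcal F$ be generated by the auxiliary randomness and the samples in $S$. Conditioning on $\mathcal F$ retains a term of the Hoeffding decomposition of $\bar R$ only if its index set lies in $S$. For a nonconstant term this has probability at most $\delta$. Hence
$$
\mathbb E\big(\mathbb E[\bar R\mid\mathcal F]-R_n(P)\big)^2\le\delta C_0^2\le\varepsilon^2 .
$$
As $\hat R$ is $\mathcal F$-measurable, Jensen's inequality gives $\mathbb E|\hat R-R_n(P)|\le5\varepsilon+o(1)$.

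Finally, $|S|\le m$ with probability tending to one. On that event, $\hat R$ can be simulated by placing pilot samples at the indices in $S$. Otherwise we output $0$. For a general recursion, use the bounded variable $\Phi$ in place of $\bar R$. ∎

## B Proofs of Section 4 results

Fix $I$ and consider datasets with $\|K\|\le L$. No bound below depends on $I$. A function on $[1,\infty)$ is *elementary* if it is bounded by $\exp_h$ for some $h$. We take elementary bounds to be nondecreasing. They are closed under sums, products and composition.

### B.1 Statistics and subsampling

A *statistic* $F$ assigns to each dataset and each $S\subset I$ a vector $F(S)\in\mathbb R^I$, such that $F_i(S)$ depends only on the samples in $S\cup\{i\}$. Its discrete Jacobian is
$$
\mathsf DF(S)_{ik}=F_i(S\triangle\{k\})-F_i(S).
$$
With suprema over datasets, $S$ and $i$, set
$$
|F|_\infty=\sup|F_i(S)|,\qquad[F]=\sup\|\mathsf DF(S)\|,\qquad\|F\|_*=|F|_\infty+[F].
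$$
The norm $\|\cdot\|_*$ is complete. The restriction $F|_Z(S)=F(S\cap Z)$ increases neither $|F|_\infty$ nor $[F]$. For $t>0$, define
$$
\Gamma_tF(S)=\sum_{S'\subset S}t^{|S'|}(1-t)^{|S\setminus S'|}F(S').
$$
In the multilinear expansion of $F$ in the indicators of $S$, this multiplies monomials of degree $j$ by $t^j$. Thus $\Gamma_t\Gamma_{t'}=\Gamma_{tt'}$, and $\Gamma_t$ commutes with restrictions.

A random set has *rate* $\delta$ if it contains each index independently with probability $\delta$. For such a set $Z$, we have $\Gamma_\delta F=\mathbb EF|_Z$. So $\Gamma_\delta$ is a contraction for $\delta\le1$, and $(\Gamma_{1/\delta}F)|_Z$ is an unbiased estimator of $F$. Call $F$ *tame* if $t\mapsto\|\Gamma_tF\|_*$ is elementary.

We use two facts.

**Merging.** Let $Z^0,\dots,Z^M$ be independent, with rates summing to at most $\delta$. Then $(Z^j)_j$ has the law of $(Z\cap Y^j)_j$, where $Z$ has rate $\delta$ and is independent of suitable random sets $(Y^j)_j$. Indeed, the membership pattern of each index is empty with probability at least $1-\delta$.

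**Concentration.** If $[F]\le b$ and $Z$ has any rate, then
$$
\mathbb P\big(|F_i(S\cap Z)-\mathbb EF_i(S\cap Z)|>s\big)\le2e^{-s^2/(2b^2)}.\tag{3}
$$
This bound holds for any function of independent bits whose squared one-bit differences always sum to at most $b^2$ (Boucheron et al., 2013, Theorem 6.7). Here that sum is at most a squared row norm of $\mathsf DF$.

**Lemma B.1 (Chain rule).** *Let $V=(V^1,\dots,V^r)$ be a random tuple of statistics with $[V^a]\le b$, and let $\psi_y\in C^2(\mathbb R^r)$. Put*
$$
\psi_y^\sharp(v)=\sup_{|v'-v|_\infty\le b}\big(|\psi_y|+\|\nabla\psi_y\|+\|\nabla^2\psi_y\|\big)(v').
$$
*Writing $\psi(V)_i=\psi_{y_i}(V_i)$, we have*
$$
\|\mathbb E\psi(V)\|_*\le(1+rb+rb^2)\,\sup\big(\mathbb E\,\psi^\sharp_{y_i}(V_i(S))^2\big)^{1/2}.
$$

*Proof.* Put $w_i=\psi^\sharp_{y_i}(V_i(S))$. Taylor's formula gives
$$
\mathsf D\psi(V)_{ik}=\sum_a\partial_a\psi_{y_i}(V_i)\,\mathsf DV^a_{ik}+e_{ik},\qquad|e_{ik}|\le w_i\sum_a(\mathsf DV_{ik}^a)^2 .
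$$
The matrix with entries $(\mathsf DV^a_{ik})^2$ has row and column sums at most $b^2$, hence norm at most $b^2$. For unit vectors $\alpha,\beta$, it follows that
$$
|\alpha^\top\mathsf D\psi(V)\beta|\le(rb+rb^2)\|\alpha\odot w\| .
$$
Take expectations and use $\mathbb E\|\alpha\odot w\|\le\max_i(\mathbb Ew_i^2)^{1/2}$. The bound on $|\mathbb E\psi(V)|_\infty$ is immediate. ∎

**Lemma B.2 (Linear step).** *If $F$ is tame and $U(S)=K(\mathbf 1_S\odot F(S))$, then $t\mapsto[\Gamma_tU]$ is elementary.*

*Proof.* Let $G=\Gamma_{2t}F$, and let $Z^0,Z^1$ be independent with rate $1/(2t)$. Then $U(S)=2t\,\mathbb EK(\mathbf 1_{S\cap Z^0}\odot G(S\cap Z^1))$. By merging,
$$
\Gamma_tU(S)=2t\,\mathbb EK\big(\mathbf 1_{S\cap Y^0}\odot G(S\cap Y^1)\big).
$$
The Jacobian of the vector in parentheses is $\mathrm{diag}(\mathbf 1_{S\cap Y^0})\,\mathsf D(G|_{Y^1})$, plus a diagonal matrix with entries bounded by $|G|_\infty$. Therefore $[\Gamma_tU]\le2tL\|\Gamma_{2t}F\|_*$. ∎

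### B.2 The nonlinear step

Fix an elementary function $E$. For $B\ge2$, let $\mathcal C(B)$ be the convex hull of the statistics $g(U^1,\dots,U^r)$ such that:

- $r\le B$;
- all partial derivatives of $g_y$ of orders $0$ to $3$ are bounded by $B$;
- $[\Gamma_tU^a]\le E(Bt)$ for all $a$ and all $t\ge1$.

By Lemma B.1, the norms of the members of $\mathcal C(B)$ are bounded by an elementary function of $B$.

**Lemma B.3 (Approximate inversion).** *There is an elementary function $E'$, with $E'(B)\ge2B$, such that for every $F\in\mathcal C(B)$, some $G\in\mathcal C(E'(B))$ satisfies $\|\Gamma_{1/B}G-F\|_*\le1/B$.*

*Proof.* By convexity it suffices to treat $F=g(U)$. Call a quantity *moderate* if it is bounded by an elementary function of $B$ that depends only on $E$. All bounds are uniform in the label, which we omit.

*Step 1: remove high frequencies.* Convolve $g$ in each variable with the probability density proportional to $(\sin(\Omega s/4)/s)^4$, obtaining $\tilde g$. Partial derivatives of order at most two change by $O(rB/\Omega)$. By Lemma B.1, a moderate $\Omega$ gives
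$$
\|\tilde g(U)-g(U)\|_*\le1/(3B).
$$
The function $\tilde g$ is bounded by $B$ and has Fourier support in $[-\Omega,\Omega]^r$. It is therefore entire, with $|\tilde g(z)|\le Be^{\Omega|\operatorname{Im}z|_1}$.

*Step 2: expand around a first estimate.* Let $Z^0$ have rate $1/(2B)$, and put $V=(\Gamma_{2B}U)|_{Z^0}$. Then $\mathbb EV=U$. By (3), each coordinate of $V-U$ is sub-Gaussian with moderate scale. Define
$$
\rho(v,u)=\tilde g(u)-\sum_{k=0}^M\frac1{k!}\nabla^k\tilde g(v)[u-v,\dots,u-v].
$$
Apply Cauchy's estimate to $z\mapsto\tilde g(v+z(u-v))$ on $|z|=2$. For complex $u,v$, it gives
$$
|\rho(v,u)|\le2^{-M}B\exp\big(\Omega|\operatorname{Im}v|_1+2\Omega|u-v|_1\big).
$$
A second use of Cauchy's estimate gives $\rho^\sharp(v,u)\le2^{-M}Ce^{2\Omega|u-v|_1}$ for real $u,v$. Both $C$ and $\mathbb Ee^{4\Omega|U_i-V_i|_1}$ have moderate bounds that do not depend on $M$. By Lemma B.1, a moderate $M$ gives
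$$
\|\mathbb E\rho(V,U)\|_*\le1/(3B).
$$

*Step 3: estimate the powers.* Let $Z^1,\dots,Z^M$ be further independent sets of rate $1/(2BM)$. Put $V^{(j)}=(\Gamma_{2BM}U)|_{Z^j}$ and
$$
\psi(v,v_1,\dots,v_M)=\sum_{k=0}^M\frac1{k!}\nabla^k\tilde g(v)[v_1-v,\dots,v_k-v].
$$
With $\mathbf V=(V,V^{(1)},\dots,V^{(M)})$, independence gives $\mathbb E\psi(\mathbf V)=\tilde g(U)-\mathbb E\rho(V,U)$.

To obtain a bounded function, let $d=\|(v_j-v)_{j\le M}\|$ and $\psi_R=\psi\,\chi(d^2/R^2)$ for $R\ge1$. Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Then
$$
(\psi-\psi_R)^\sharp\le C(1+d)^M\mathbf 1_{\{d\ge R-C\}},
$$
with $C$ moderate and independent of $R$. The statistics $V$ and $V^{(j)}$ have the same mean. So (3) shows that $d$, evaluated at $\mathbf V_i(S)$, has sub-Gaussian tails with moderate scale. By Lemma B.1, a moderate $R$ gives
$$
\|\mathbb E(\psi-\psi_R)(\mathbf V)\|_*\le1/(3B).
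$$

The rates of $Z^0,\dots,Z^M$ sum to $1/B$. By merging, $\mathbb E\psi_R(\mathbf V)=\Gamma_{1/B}G$, where $G$ is the same expectation with each $Z^j$ replaced by $Y^j$. The function $\psi_R$ has a moderate number of arguments and moderate derivatives up to order three. Each argument $U'$ satisfies $[\Gamma_tU']\le E(2B^2Mt)$. Hence $G\in\mathcal C(B')$ for a moderate $B'$. ∎

**Lemma B.4 (Exact inversion).** *For $F_0\in\mathcal C(B_0)$, there is a tame statistic $F^*$ with $\|F^*-F_0\|_*\le2/B_0$. Its elementary bound depends only on $E$ and $B_0$.*

*Proof.* Put $B_{j+1}=E'(B_j)$. Lemma B.3 provides $F_j\in\mathcal C(B_j)$ with
$$
\|\Gamma_{1/B_j}F_{j+1}-F_j\|_*\le1/B_j .
$$
Let $t_0=1$ and $t_j=B_0\cdots B_{j-1}$. By contraction, the sequence $(\Gamma_{t_j/t_l}F_l)_{l\ge j}$ is Cauchy. Its limit $F_j^*$ satisfies $\|F_j^*-F_j\|_*\le2/B_j$ and $\Gamma_{1/t_j}F_j^*=F_0^*$. Take $F^*=F_0^*$.

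Given $t\ge1$, let $j\ge1$ be the least index with $B_{j-1}\ge t$. Then $t\le t_j$, so
$$
\|\Gamma_tF^*\|_*=\|\Gamma_{t/t_j}F_j^*\|_*\le\|F_j\|_*+1 .
$$
The right side is elementary in $B_j$, and $B_j\le E'(E'(\max\{t,B_0\}))$. ∎

**Proof of Theorem 4.1.** Fix $\varepsilon_0>0$. The statistic $\tilde a^0=a^0$ does not depend on $S$, so it is tame. Suppose $\tilde a^0,\dots,\tilde a^{s-1}$ are tame, and put $\tilde u^{r+1}(S)=K(\mathbf 1_S\odot\tilde a^r(S))$ for $r<s$. By Lemma B.2, there is an elementary $E$ such that $g^s(\tilde u^1,\dots,\tilde u^s)\in\mathcal C(B_0)$ for all large $B_0$. Lemma B.4 gives a tame $\tilde a^s$ with
$$
|\tilde a^s-g^s(\tilde u^1,\dots,\tilde u^s)|_\infty\le\varepsilon_0 .
$$
At $S=I$, this is the original recursion with an entrywise error at most $\varepsilon_0$ at each step. Hence $\|\tilde a^T(I)-a^T\|\le C\varepsilon_0\sqrt{|I|}$, where $C$ depends only on the recursion and $L$. Take $\varepsilon_0=\varepsilon/C$.

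Let $t=2/\delta$ and $G=\Gamma_t\tilde a^T$. For independent sets $Z^0,Z^1$ of rate $1/t$, set
$$
\hat\Phi=\frac t{|I|}\sum_{i\in Z^0}G_i(Z^1).
$$
This reads only $Z^0\cup Z^1$. If the samples read are incompatible with $\|K\|\le L$, we output $0$. The mean of $\hat\Phi$ is the average of $\tilde a^T(I)$, which is within $\varepsilon$ of $\Phi$. By the Efron–Stein inequality, its variance is at most $t^2(|G|_\infty^2+[G]^2)/|I|$. Tameness concludes the proof. ∎

## C Proofs of Section 5 results

If $\mathcal I(W)=\infty$, convexity of $W(e^t)$ gives $W(s)/\log s\to\infty$. Every moment of $u^\top x$ is then bounded, uniformly over unit vectors $u$ and over $\mathcal P_n$.

### C.1 Polynomial approximation

We use the Denjoy–Carleman theorem in Ostrowski's form (Koosis, 1988, Chapter IV). Let $(A_j)$ be log-convex, with
$$
\int_1^\infty s^{-2}\log\sup_j(s^j/A_j)\,ds=\infty .
$$
If $|\phi^{(j)}|\le C^{j+1}A_j$ on an interval for all $j$, and all derivatives of $\phi$ vanish at one point, then $\phi=0$ on that interval.

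**Lemma C.1.** *Let $V$ be a tail profile with $\mathcal I(V)=\infty$. Let $\mathcal B$ be the space of $g\in C^r(\mathbb R^k)$ such that $e^{-V(\|u\|)}\partial^\beta g(u)$ vanishes at infinity for all $|\beta|\le r$, with the corresponding supremum norm. Polynomials are dense in $\mathcal B$.*

*Proof.* The sequence $A_j=\sup_ss^je^{-V(s)}$ is finite and log-convex. For $s\ge1$, let $\sigma$ be a slope of $t\mapsto V(e^t)$ at $\log s$, and let $j=\lfloor\sigma\rfloor$. Convexity gives $\log A_j\le\sigma\log s-V(s)+V(1)$. Hence
$$
\log(s^j/A_j)\ge V(s)-V(1)-\log s,
$$
and the integral above diverges.

A continuous functional on $\mathcal B$ has the form $g\mapsto\sum_\beta\int\partial^\beta g\,d\nu_\beta$, with $\int e^{V(\|u\|)}d|\nu_\beta|<\infty$. Suppose it annihilates polynomials. Fix $w\in\mathbb R^k$, and let $\phi(t)$ be its value on $u\mapsto e^{\mathrm itw^\top u}$. All derivatives of $\phi$ vanish at $0$, and $|\phi^{(j)}|\le C^{j+1}A_j$ on each bounded interval. Thus $\phi=0$.

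The functional therefore has zero Fourier transform. It vanishes on $C_c^\infty$, which is dense in $\mathcal B$. The Hahn–Banach theorem concludes the proof. ∎

### C.2 An algebra of weighted statistics

Give the samples weights $\xi\in[0,1]^I$. A *field* $F$ specifies, for every $n$, smooth functions $F_i(\xi)$ that depend only on the samples in $\operatorname{supp}\xi\cup\{i\}$. Define
$$
\theta_F(\xi)=\frac1n\sum_j\xi_jF_j(\xi)x_j,\qquad(\mathcal KF)_i=x_i^\top\theta_F .
$$
For $A\subset I$, let $\partial_A=\prod_{k\in A}\partial/\partial\xi_k$. Let $\mathcal G(\xi,A)$ be the event that the principal submatrix of $K$ on $\operatorname{supp}\xi\cup A$ has norm at most $L$. This event shrinks when $\operatorname{supp}\xi$ or $A$ grows. For $q\ge2$, set
$$
N_{q,r}(F)=\sup\ n^{|A\setminus\{i\}|/2}\,\big\|\mathbf 1_{\mathcal G(\xi,A)}\,\partial_AF_i(\xi)\big\|_{L^q}.
$$
The supremum is over $n$, $P\in\mathcal P_n$, $i$, $\xi$ and $|A|\le r$.

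**Lemma C.2.** *If $W(s)/\log s\to\infty$, then*
$$
N_{q,r}(F\odot F')\le2^rN_{2q,r}(F)N_{2q,r}(F'),\qquad N_{q,r}(\mathcal KF)\le C_{q,r}N_{q,r+1}(F).
$$

*Proof.* The first bound follows from the Leibniz rule and the Cauchy–Schwarz inequality. For the second, write $N=N_{q,r+1}(F)$. On $\mathcal G(\xi,A)$,
$$
\|\partial_A\theta_F\|\le\sqrt{L/n}\,\Big[\Big(\sum_j(\partial_AF_j)^2\Big)^{1/2}+\sum_{k\in A}|\partial_{A\setminus\{k\}}F_k|\Big].
$$
By Minkowski's inequality, for $|A|\le r+1$,
$$
\big\|\mathbf 1_{\mathcal G(\xi,A)}\|\partial_A\theta_F\|\big\|_{L^q}\le CNn^{-|A|/2}.\tag{4}
$$
If $i\in A$, the required bound follows from $\|x_i\|\le\sqrt{Ln}$. If $i\notin A$, let $\xi^t$ be $\xi$ with its $i$-th coordinate replaced by $t$. Then
$$
x_i^\top\partial_A\theta_F(\xi)=x_i^\top\partial_A\theta_F(\xi^0)+\int_0^{\xi_i}x_i^\top\partial_{A\cup\{i\}}\theta_F(\xi^t)\,dt .\tag{5}
$$
The vector $\partial_A\theta_F(\xi^0)$ and the event $\mathcal G(\xi^0,A)\supset\mathcal G(\xi,A)$ are independent of $x_i$. The moment bound on linear forms and (4) therefore control the first term. The integral is present only if $\xi_i>0$. In that case $\mathcal G(\xi^t,A\cup\{i\})=\mathcal G(\xi,A)$, and $\|x_i\|\le\sqrt{Ln}$ on this event. So (4) controls the second term as well. ∎

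Let $\mathcal T$ be the smallest family of fields that contains $F_i=c(y_i)$ for every bounded $c$ and is closed under sums, entrywise products and $\mathcal K$. Let $\overline{\mathcal T}$ be its closure for the seminorms $N_{q,r}$. By Lemma C.2, all these seminorms are finite on $\overline{\mathcal T}$, and $\overline{\mathcal T}$ is closed under the same operations.

**Proof of Theorem 5.1.** Extend the recursion to all weights by setting $u^{s+1}=\mathcal Ka^s$.

*Step 1: the scores inherit the tails of the data.* On $\mathcal G(\xi,\emptyset)$, we have $\|\theta_{a^s}\|\le C$, because $a^s$ is bounded. For $i\in\operatorname{supp}\xi$, the chain rule gives on the same event
$$
\|\partial_i\theta_{a^s}\|\le Cn^{-1/2}+C\sum_{r<s}\|\partial_i\theta_{a^r}\| .
$$
By induction, $\|\partial_i\theta_{a^s}\|\le Cn^{-1/2}$. Formula (5) now yields $|u_i^{s+1}|\le|x_i^\top\theta_{a^s}(\xi^0)|+C$. Write $\mathbf u_i=(u_i^1,\dots,u_i^s)$. Independence and Assumption 2 give a constant $C_1$ such that
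$$
\mathbb E\big[\mathbf 1_{\mathcal G(\xi,\emptyset)}\exp W(\|\mathbf u_i\|/C_1)\big]\le C_1,\tag{6}
$$
uniformly in $n,P,i,\xi$.

*Step 2: the recursion lies in $\overline{\mathcal T}$.* We have $a^0\in\mathcal T$. Suppose $u^1,\dots,u^s\in\overline{\mathcal T}$. Fix $q,r$ and $\varepsilon_0>0$, and put $q'=q(r+1)$ and $V=W(\cdot/C_1)/q'$.

By the Arzelà–Ascoli theorem, the family $(g_y^s)_y$ is precompact in the space $\mathcal B$ of Lemma C.1. Hence there are polynomials $Q_y$, chosen measurably from a finite list, with $\|g_y^s-Q_y\|_{\mathcal B}\le\varepsilon_0$. Put $e_y=g^s_y-Q_y$. The chain rule reads
$$
\partial_A\,e_{y_i}(\mathbf u_i)=\sum\nabla^ke_{y_i}(\mathbf u_i)[\partial_{A_1}\mathbf u_i,\dots,\partial_{A_k}\mathbf u_i],
$$
where the sum is over partitions $\{A_1,\dots,A_k\}$ of $A$. Apply Hölder's inequality with exponent $q'$, using (6) for the first factor. Since $\sum_l|A_l\setminus\{i\}|=|A\setminus\{i\}|$, we obtain
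$$
N_{q,r}\big(a^s-Q(\mathbf u)\big)\le C\varepsilon_0,
$$
with $C$ independent of $\varepsilon_0$. As $Q(\mathbf u)\in\overline{\mathcal T}$, both $a^s$ and $u^{s+1}$ belong to $\overline{\mathcal T}$.

*Step 3: subsample the trees.* Choose $F\in\mathcal T$ with $N_{2,0}(a^T-F)\le\varepsilon$. At $\xi=\mathbf 1$, the average of $F$ is a finite sum of tree sums (2). Let $h$ bound their numbers of vertices, and put $\delta'=\delta/h$.

In each tree sum $H$, multiply $c_v(y_j)$ by $\zeta_{v,j}/\delta'$, where $(\zeta_{v,j})_{v\le h,\,j\in I}$ are independent Bernoulli$(\delta')$ variables. The resulting $\hat H$ is unbiased given the data. Together these estimators read a $\delta$-fraction.

The quantity $|I|\,\delta'^{|V|}\,\partial\hat H/\partial\zeta_{v,j}$ is the $j$-th coordinate of the field obtained by rooting the tree at $v$. For fixed $\zeta$, its vertex weights are bounded. So Lemma C.2 bounds its seminorm $N_{2,0}$ uniformly in $\zeta$. The Efron–Stein inequality gives
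$$
\mathbb E\big[\mathbf 1_{\{\|K\|\le L\}}(\hat H-H)^2\big]\le C\delta^{-2h}/n .
$$
Let $\hat\Phi$ be the sum of the estimators $\hat H$. ∎

## D Proofs of Section 6 results

### D.1 The hard distributions

We treat both parts of Theorem 6.1 together.

- In case 1, let $\pi=\varphi$ and $J=\lceil32/c\rceil$.
- In case 2, let $\pi$ be the probability density proportional to $\exp(-W(|s|)-\sqrt{|s|})$, and let $J=\infty$.

A *link* is a real function $\Delta$ with $|\Delta|\le\pi$ and $\int s^j\Delta(s)\,ds=0$ for $0\le j<J$. Then $\pi\pm\Delta$ are centered probability densities, bounded by $Ce^{-\sqrt{|s|}}$.

**Lemma D.1.** *If $\phi$ grows at most linearly and is not almost everywhere equal to a polynomial, then some link satisfies $\int\phi\Delta\ne0$.*

*Proof.* In case 1, separate $\phi$ from the polynomials of degree less than $J$ in $L^1(\varphi)$, using the Hahn–Banach theorem.

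In case 2, we use the classical Paley–Wiener product. With $V(s)=W(s)+\sqrt s$, set
$$
\chi_l(s)=\prod_{j\ge l}\Big(\frac{\sin(e2^{-j}s)}{e2^{-j}s}\Big)^{\lceil V(2^{j+1})\rceil},\qquad\tau_l=e\sum_{j\ge l}2^{-j}\lceil V(2^{j+1})\rceil .
$$
Since $\mathcal I(V)<\infty$, the series converges and $\tau_l\to0$. The function $\chi_l$ is the characteristic function of a law on $[-\tau_l,\tau_l]$. For $2^j\le|s|\le2^{j+1}$, its $j$-th factor has modulus at most $e^{-V(|s|)}$. Thus $|\chi_l|\le C_l\pi$.

For $|\omega|>\tau_l$, the Fourier transform of $\chi_l(s)e^{\mathrm i\omega s}$ vanishes near $0$, so all moments of this function vanish. Suppose $\phi$ were orthogonal to all these functions. Then $\phi\chi_l$ would have Fourier support in $[-\tau_l,\tau_l]$. Since $\chi_l\to1$ boundedly, $\phi$ would have Fourier support in $\{0\}$ and would be a polynomial. A small multiple of the real or imaginary part of one of these functions is therefore the required link. ∎

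Let $\mathbb R^p$ consist of $T+1$ blocks of dimension $d$, with a unit vector $v_j$ in block $j$, for $0\le j\le T$. Let $g\sim\mathcal N(0,I_p)$. A vector $z$ is drawn from a mixture of the following types.

- **Source:** $z=v_0+\Pi_0g$, where $\Pi_0$ projects onto block $0$.
- **Link $j$, for $1\le j\le T$:** put $\sigma=\operatorname{sign}(v_j^\top g)$ and draw $s$ from $\pi+\sigma\Delta_j$. Then $z=sv_{j-1}+\Pi_jg$, where $\Pi_j$ projects onto the orthogonal complement of $v_{j-1}$ within blocks $j-1$ and $j$.
- **Probe:** $z=\pm bv_T$, with $b\in(0,1]$.
- **Null:** $z=0$.

Let $y$ be an independent uniform sign, and put $x=\kappa yz$. The two choices of sign in the probe define two laws $P_v^+$ and $P_v^-$.

There is $\kappa_0>0$, depending only on $W$ and $\Lambda$, such that these laws lie in $\mathcal P_n$ whenever $\kappa\le\kappa_0$ and $p\le n$. Indeed, $z$ is the sum of a projected standard Gaussian vector and a vector whose norm is at most $1$ or equals $|s|$ with $s\sim\pi$. The first summand has bounded expected sample covariance norm by a net argument, and the second by its trace. For the tail condition, use
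$$
e^{W(a+a')}-1\le(e^{W(2a)}-1)+(e^{W(2a')}-1)
$$
and dominated convergence as $\kappa\to0$.

**Lemma D.2 (ERM detects the sign).** *For every $T$, one can choose links, mixture weights, and constants $b,\kappa,\zeta,\varepsilon_T>0$ as follows. With $d=\lfloor\zeta n\rfloor$, the laws $P^\pm_v$ lie in $\mathcal P_n$, and $|R_n(P_v^+)-R_n(P_v^-)|\ge\varepsilon_T$ for large $n$. These risks do not depend on $v$.*

*Proof.* The last claim follows from rotation invariance. Consider the population objective
$$
\mathbb E\ell(\kappa_0z^\top\theta)+\tfrac\lambda2\|\theta\|^2 .
$$
Given the type and the projections $(v_j^\top z)_j$, the remaining component of $z$ is centered. By Jensen's inequality, as in Theorem 7.1 of Yaakoubi et al. (2026), the minimizer has the form $\sum_ja_jv_j$. The problem for $(a_j)$ depends on neither $d$ nor $v$.

We first arrange that $a_T\ne0$ before the probe is added. Start with the source and null types, each of weight $1/2$. Then $a_0\ne0$, because $\ell'(0)\ne0$.

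Suppose the links before $j$ have been added and $a_{j-1}\ne0$. The function $\ell'$ grows at most linearly and is not a polynomial. Lemma D.1 therefore gives $\Delta_j$ with
$$
\int\ell'(\kappa_0a_{j-1}s)\Delta_j(s)\,ds\ne0 .
$$
Move a weight $w$ from the null type to link $j$. The new minimizer satisfies $a_{j-1}(w)\to a_{j-1}$ as $w\to0$. If $a_j(w)$ were zero, the partial derivative of the objective in $a_j$ at that point would be
$$
w\kappa_0\,\mathbb E|v_j^\top g|\int\ell'(\kappa_0a_{j-1}(w)s)\Delta_j(s)\,ds .
$$
By dominated convergence, this is nonzero for small $w>0$. Hence $a_j(w)\ne0$, which completes the induction.

Now move a weight $w$ from the null type to the probe. The minimum changes by
$$
w\big(\ell(\pm\kappa_0ba_T)-\ell(0)\big)+o(w).
$$
Since $\ell'(0)\ne0$, the two minima differ for small $b$ and then small $w$.

To pass from minima to test losses, let $\mathcal J^\pm(\mu)$ be the minimum with $\lambda$ replaced by $\mu$. Let $\mathcal R^\pm(\mu)$ be the expected loss of the minimizer. The envelope theorem gives $\mathcal R=\mathcal J-\mu\mathcal J'$. As $0\le\mathcal J\le\ell(0)$,
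$$
\mathcal J^\pm(\lambda)/\lambda=\int_\lambda^\infty\mathcal R^\pm(\mu)\,\mu^{-2}d\mu .
$$
Thus $\mathcal R^+(\mu)\ne\mathcal R^-(\mu)$ for some $\mu\ge\lambda$. With $\kappa=\kappa_0\sqrt{\lambda/\mu}$, these are the test losses of the population minimizers $\theta_*^\pm$ at penalty $\lambda$.

Finally, the empirical objective has a subgradient at $\theta_*^\pm$ that is an average of $n$ independent centered vectors, each of second moment $O(d)$. Strong convexity gives $\mathbb E\|\hat\theta-\theta_*^\pm\|^2=O(d/n)$. Hence $R_n(P_v^\pm)=\mathcal R^\pm(\mu)+O(\sqrt\zeta)$. Choose $\zeta\le1/(T+1)$ small enough. ∎

### D.2 Information in the pilot

Draw $v_0,\dots,v_T$ independently and uniformly on their spheres. Let $\mathcal D_0$ consist of $m$ source samples, and $\mathcal D_j$ of $m$ samples of link $j$. A pilot from $P_v^\pm$ can be simulated from $(\mathcal D_0,\dots,\mathcal D_T,\pm v_T)$.

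We write $\mathsf H_j(\beta)$ for the following property. The law of $(v_j,\mathcal D_0,\dots,\mathcal D_j)$ is within $o(1)$ in total variation of a law under which $v_j$ is uniform and the mutual information $\mathrm I(v_j;\mathcal D_0,\dots,\mathcal D_j)$ is at most $\beta$. Comparison with standard Gaussian samples gives $\mathsf H_0(m/2)$.

**Lemma D.3 (One link).** *Suppose $m=o(d)$, $1/d\le\eta=o(1)$, and $\mathsf H_{j-1}(\eta d)$ holds. Put $r=\Delta_j/\varphi$ and $q_0=4\eta^{1/4}$. Let $r_0\in L^2(\varphi)$, possibly depending on $n$, have orthonormal Hermite coefficients $\hat r_l$. Then $\mathsf H_j(m\psi)$ holds, where*
$$
\psi=\|r-r_0\|_{L^1(\varphi)}+\Big(\sum_{l\ge0}q_0^l\hat r_l^2+e^{-d^{1/50}}\|r_0\|_{L^2(\varphi)}^2\Big)^{1/2}.
$$

*Proof.* Write $v=v_{j-1}$ and $\gamma=\sqrt\eta$.

*Step 1: flatten the posterior.* Under the law provided by $\mathsf H_{j-1}$, let $\nu$ be the posterior density of $v$ with respect to the uniform law. Then $\mathbb E(\log\nu(v))_+\le\eta d+1$. Redistribute uniformly the posterior mass on $\{\nu>e^{\gamma d}\}$. By Markov's inequality, this changes the joint law by at most $2\sqrt\eta$ in total variation.

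The pair $(v_j,\mathcal D_j)$ is generated from $v$ by a fixed Markov kernel, with $v_j$ uniform and independent of the past. It therefore suffices to prove $\mathrm I(v_j;\mathcal D_j)\le m\psi$ when $v$ has an arbitrary density $\nu\le2e^{\gamma d}$.

*Step 2: reduce to one bit.* Let $\xi_i$ and $g_i$ be the components of the $i$-th sample in blocks $j-1$ and $j$. Let $\sigma_i=\operatorname{sign}(v_j^\top g_i)$. The $g_i$ are independent of $v_j$, and the $\xi_i$ depend on $(v_j,g)$ only through $\sigma$. The bits $\sigma_i$ are independent and uniform. Hence
$$
\mathrm I(v_j;\mathcal D_j)\le\mathrm I(\sigma;\xi)\le m\,\mathrm I(\sigma_1;\xi_1\mid\mathcal O),\qquad\mathcal O=(\sigma_i,\xi_i)_{i\ge2}.
$$
The information about a uniform bit is at most the total variation between the two conditional laws. Let $\nu_{\mathcal O}$ be the posterior of $v$ given $\mathcal O$, and let $G\sim\mathcal N(0,I_d)$ be independent. Then
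$$
\mathrm I(\sigma_1;\xi_1\mid\mathcal O)\le\mathbb E\Big|\int r(v^\top G)\,\nu_{\mathcal O}(dv)\Big|\le\|r-r_0\|_{L^1(\varphi)}+\Big(\mathbb E\sum_l(v^\top\tilde v)^l\hat r_l^2\Big)^{1/2}.
$$
Here $v,\tilde v$ are conditionally independent draws from $\nu_{\mathcal O}$. It remains to prove that
$$
\mathbb P(|v^\top\tilde v|>q_0)\le e^{-d^{1/50}}.\tag{7}
$$

*Step 3: bound the overlap.* Condition on the bits. Relative to the standard Gaussian law $\mathbb Q$, the likelihood of $(\xi_i)_{i\ge2}$ is
$$
Z_v=\prod_{i\ge2}\frac{\pi+\sigma_i\Delta_j}{\varphi}(v^\top\xi_i).
$$
Put $\bar Z=\int Z_v\,\nu(dv)$. The triple $(v,\tilde v,\xi)$ has density $Z_vZ_{\tilde v}/\bar Z$ with respect to $\nu\otimes\nu\otimes\mathbb Q$. Moreover $\mathbb P(\bar Z<e^{-\gamma d})\le e^{-\gamma d}$.

Let $\mathcal A_v=\{\sum_{i\ge2}(v^\top\xi_i)^4\le d/8\}$. Truncating the projections at $d^{1/16}$ and applying Hoeffding's inequality gives $\mathbb P(\mathcal A_v^c)\le e^{-d^{1/40}}$ for large $d$. Consequently,
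$$
\mathbb P(|v^\top\tilde v|>q_0)\le e^{-\gamma d}+2e^{-d^{1/40}}+4e^{3\gamma d}\,\mathbb E\big[\mathbf 1_{\{|q|>q_0\}}\mathcal M(q)\big].\tag{8}
$$
In the last term, $q$ is the overlap of two independent uniform unit vectors, and $\mathcal M(q)=\mathbb E_{\mathbb Q}[Z_vZ_{\tilde v}\mathbf 1_{\mathcal A_v\cap\mathcal A_{\tilde v}}]$ for $v^\top\tilde v=q$.

Writing out the bivariate Gaussian density gives
$$
\mathcal M(q)\le(1-q^2)^{-m/2}\,\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\sum_i\frac{2qs_i\tilde s_i-q^2(s_i^2+\tilde s_i^2)}{2(1-q^2)}\Big].
$$
Here the $s_i,\tilde s_i$ are independent with densities $\pi+\sigma_i\Delta_j$, and $\mathcal A$ is the event that $\sum s_i^4$ and $\sum\tilde s_i^4$ are both at most $d/8$. The expectation is at most $e^{q^2d/8}$ for large $d$:

- If $|q|>1/2$, the exponent is at most $\sum_i(s_i^2+\tilde s_i^2)/4$. On $\mathcal A$, this is at most $\sqrt{md}=o(d)$.
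- If $|q|\le1/2$, put $t=q/(1-q^2)$ and $w_i=s_i\tilde s_i$. The exponent is at most $t\sum w_i$. The $w_i$ are independent and centered, and $\sum w_i^2\le d/8$ on $\mathcal A$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ bounds the expectation by $\exp(t^2(d/16+Cm))$, and $t^2\le16q^2/9$.

The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. The last term of (8) is therefore at most
$$
8\sqrt d\,e^{3\gamma d-q_0^2d/4}=8\sqrt d\,e^{-\gamma d}.
$$
Since $\gamma d\ge\sqrt d$, (7) follows. ∎

**Proof of Theorem 6.1.** It suffices to prove $\mathsf H_T(o(1))$ for a suitable fixed $T$. By Pinsker's inequality, $v_T$ is then asymptotically independent of $\mathcal D_0,\dots,\mathcal D_T$. Since $v_T$ and $-v_T$ have the same law, the two pilot laws, averaged over $v$, are at total variation distance $o(1)$. Lemma D.2 and Le Cam's two-point bound then give $\mathcal E(m,n)\ge\varepsilon_T/2-o(1)$.

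*Case 1.* Take $T=1$, $\eta=n^{-c/2}$ and $r_0=r$. We have $|r|\le1$, and $\hat r_l=0$ for $l<J$. Lemma D.3 gives $\mathsf H_1(m\psi)$ with
$$
m\psi\le n\big((4n^{-c/8})^J+e^{-d^{1/50}}\big)^{1/2}\longrightarrow0 .
$$

*Case 2.* Suppose $(\log n)^{-80}\le\eta=o(1)$. Put $M=(8q_0)^{-1/2}$, which is of order $\eta^{-1/8}$, and take $r_0=r\mathbf 1_{[-M,M]}$. The orthonormal Hermite polynomials satisfy $|h_l(s)|\le(1+|s|)^l$. All moments of a link $\Delta$ vanish, so for $l\le M^{1/4}$ and large $M$,
$$
|\hat r_l|=\Big|\int_{|s|>M}h_l\Delta\Big|\le C\int_{|s|>M}(1+|s|)^{|s|^{1/4}}e^{-\sqrt{|s|}}ds\le e^{-\sqrt M/2}.
$$
The same bound holds for $\|r-r_0\|_{L^1(\varphi)}$. For every $l$, we have $|\hat r_l|\le(2M)^l$, so $q_0^l\hat r_l^2\le2^{-l}$. Also $\|r_0\|_{L^2(\varphi)}^2\le Ce^{M^2/2}$, with $M^2\le(\log n)^{20}$. Together these bounds give, for large $n$,
$$
\psi\le\exp(-\eta^{-1/40}).
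$$

Now take $T=k+1$, and set
$$
\eta_0=(\log_kn)^{-1/2},\qquad\eta_j=(\log_{k+1-j}n)^{-80}\quad(1\le j\le k).
$$
For large $n$, we have $m\le\eta_0d$ and $\exp(-\eta_{j-1}^{-1/40})\le\eta_j$. Lemma D.3 gives $\mathsf H_j(\eta_jd)$ successively for $j\le k$. Since $\eta_k=(\log n)^{-80}$, one more application gives $\mathsf H_T(ne^{-\log^2n})$. ∎

**Remark D.4.** Changing the sign of the last block preserves the risk. It turns $P_v^-$ into $P_v^+$ with $\Delta_T$ replaced by $-\Delta_T$. In case 2, this replacement changes no joint moment of $(x,y)$. Lemma D.2 thus gives two laws with identical moments and different test losses.

**Proof of Corollary 6.2.** Statement 2 implies statement 3, which implies statement 1 by Theorem 6.1.

Suppose $\ell$ is quadratic. Then $\|\hat\theta\|^2\le2\ell(0)/\lambda$, so the moment bounds give $\mathbb E\bar R^2\le C$. On $\{\|K\|\le L\}$, gradient descent converges geometrically, and the held-out loss is Lipschitz in $\theta$ on bounded sets. The scores of each iterate belong to $\mathcal T$ exactly, so its held-out loss is a finite sum of tree sums. Step 3 of the proof of Theorem 5.1 estimates these sums using only Lemma C.2, which needs only $W(s)/\log s\to\infty$. The argument for Theorem 3.1 then gives statement 2. ∎
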